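# Inferring Parsers of Operator Precedence and Visibly Pushdown Languages without Structural Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm which infers a parser from membership and equivalence queries on plain strings. It is given no derivation trees, no precedence relations and no list of the symbols which act as parentheses. It identifies every operator precedence language and every visibly pushdown language. Its running time is polynomial in the size of the alphabet, the length of the longest counterexample, and the size of the smallest *unambiguous* operator precedence grammar or visibly pushdown automaton for the language. Both results follow from one theorem, which bounds the time in terms of a linear-algebraic measure, the *phrase rank*. The conjectures are polynomial-time chart parsers, not grammars. Some such freedom is necessary: unless P = NP, no polynomial-time algorithm identifies the visibly pushdown languages with unknown parentheses by conjecturing visibly pushdown automata.

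## 1. Introduction

Sakakibara [15] showed that a parser for a context-free language can be inferred in polynomial time when examples and queries are *skeletons*, that is, derivation trees without labels on the interior nodes. A program which only accepts or rejects strings cannot in general answer such queries. At the end of his paper he observes that strings suffice for parenthesis languages and their generalizations, provided that the algorithm is told which symbols are the parentheses. He also raises the possibility of constructing the structure automatically.

To see what is involved, consider the language

$$\{(ab)^n r^n : n\ge1\}\ \cup\ \{(bc)^n r^n : n\ge1\}.$$

If $r$ closes a parenthesis, each of $ab$ and $bc$ should open one. So the opening symbols can be $b$ alone, or $a$ and $c$. If the sentences $(ca)^n r^n$ are added, neither choice survives. Thus the roles of the symbols are subject to global constraints, and we will see that solving these constraints is NP-hard.

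We show that the language can be inferred without solving them. To each string we attach the vector which records the contexts that complete it to a sentence. The *phrase rank* of a language is, roughly, the least dimension spanned by the vectors of its phrases, over all ways of bracketing its sentences. Our results are the following.

1. Every language of finite phrase rank can be identified from membership and equivalence queries on strings. The time is polynomial in the phrase rank, the alphabet size and the counterexample length, and the conjectures are chart parsers (Theorem 6.3).
2. This gives polynomial-time inference for unambiguous visibly pushdown automata with unknown parentheses, and for unambiguous operator precedence grammars with unknown precedences. More generally it covers every unambiguous grammar whose phrases can be recognized from a fixed number of neighbouring symbols (Corollary 6.4).
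3. Unless P = NP, the visibly pushdown case cannot be solved in polynomial time with visibly pushdown automata as conjectures (Theorem 8.2).

To our knowledge, the earlier methods for these classes need side information or further restrictions, or they take time exponential in the size of the alphabet or of the grammar. We compare them in section 9. We do not settle the inference of arbitrary LR($k$) languages.

## 2. Basic definitions

Let $L\subseteq\Sigma^*$ be the unknown language. Its elements are called *sentences*. The alphabet $\Sigma$ is known.

**Definition** A *membership query* asks whether a string is in $L$. An *equivalence query* presents a conjecture. The answer is "yes" if the conjecture accepts exactly $L$. Otherwise it is an arbitrary misclassified string, called a *counterexample*.

It is convenient to write a sentence on a circle, with a new symbol $\diamond$ between its end and its beginning.

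**Definition** Let $\Delta=\Sigma\cup\{\diamond\}$. A *rotation* of $w\in\Sigma^*$ is a string $y\diamond x$ with $xy=w$. For $z\in\Delta^*$, let $f(z)=1$ if $z$ is a rotation of a sentence, and $f(z)=0$ otherwise.

A value of $f$ costs at most one membership query. All linear algebra below is over the field with two elements.

**Definition** A *combination* is a finite formal sum of strings over $\Delta$. Concatenation is extended bilinearly to combinations, and $f$ is extended linearly. A *context* is a pair $e=(x,y)$ of strings over $\Delta$. Its length is $|e|=|xy|$, and $e[p]$ denotes $xpy$. The *behaviour* of a combination $p$ is the function

$$\langle p\rangle : e\mapsto f(e[p]).$$

A context *separates* $p$ from $q$ if $\langle p\rangle$ and $\langle q\rangle$ differ on it.

For $v\in\Sigma^*$, a context containing exactly one $\diamond$ tests whether $xvy\in L$, where $x,y\in\Sigma^*$ depend only on the context. For a string $y\diamond x$, a context containing no $\diamond$ tests whether $xuy\in L$, where $u$ depends only on the context. In both cases the other contexts give 0.

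**Definition** A *bracketing* of a nonempty string is a binary tree with that string as its frontier. Its *phrases* are the frontiers of the subtrees at its interior nodes. The *phrase rank* $\rho(L)$ is the least dimension of a vector space $U$ of functions on contexts with the following property: every sentence has a rotation with a bracketing all of whose phrases have their behaviours in $U$.

The bracketings need not come from a grammar, and they need not be computable. Rotations allow a sentence to be built from the outside inwards. For the palindromes, the strings $x^R\diamond x$ and $x^R\diamond xa$ have the behaviours $\langle\diamond\rangle$ and $\langle\diamond a\rangle$, so the phrase rank is at most $|\Sigma|+1$.

## 3. Phrase rank of automata and grammars

**Definition** ([1]) A *visibly pushdown automaton* is a pushdown automaton without empty moves whose input alphabet is partitioned into *calls*, *returns* and *internal symbols*.

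- On a call it pushes one symbol without reading the stack.
- On a return it pops one symbol, or finds the stack empty and leaves it empty.
- On an internal symbol it does not use the stack.

It starts with an empty stack and accepts by final state. It is *unambiguous* if no string has two accepting runs. A string is *well-matched* if its calls and returns are balanced as parentheses.

**Proposition 3.1** *If $L$ is accepted by an unambiguous visibly pushdown automaton with $s$ states, then $\rho(L)\le(|\Sigma|+2)s^2$.*

(Proof) By unambiguity, the characteristic function of $L$ equals the number of accepting runs.

For well-matched $v$, let $M_v(p,q)$ be the number of runs on $v$ from state $p$ to state $q$. Such runs neither read nor change the earlier contents of the stack. Hence the number of accepting runs on $xvy$ has the form $\sum_{p,q}M_v(p,q)\,C_{x,y}(p,q)$. Reducing modulo 2, we see that the behaviours of well-matched strings span a space of dimension at most $s^2$. For a fixed call $c$, the same holds for the strings $cv$ with $v$ well-matched.

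A nonempty well-matched string is a product of internal symbols and blocks $cvr$, where $c$ is a call, $r$ is a return and $v$ is well-matched. Join these factors from left to right, bracket each block as $(cv)r$, and treat $v$ recursively. Every phrase is then of one of the two kinds above.

Any sentence can be written $xy$, where $x$ is a product of well-matched strings and unmatched returns, and $y$ is a product of well-matched strings and unmatched calls. Start from $\diamond$. Attach the factors of $x$ on the right, from first to last, and then the factors of $y$ on the left, from last to first. Each new phrase has the form $y'\diamond x'$, where the stack is empty after reading $x'$, and $y'$ never reads a stack symbol pushed before it. So the number of accepting runs on $x'uy'$ has the form

$$\sum_{p,q}I_{x'}(p)\,N_u(p,q)\,O_{y'}(q).$$

These phrases add at most $s^2$ to the dimension. □

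We turn to grammars. A grammar may have several start symbols. We assume that it has no empty productions and no productions $A\to B$ with $B$ a nonterminal. Whether the empty string is a sentence has no effect on phrase rank. The size $|G|$ is the total length of the productions.

**Definition** A *segment* of a derivation tree is the occurrence of the string derived from the first $i$ children of a node, for some $i\ge2$. An unambiguous grammar is *$k$-local* if the following holds after every sentence is padded with $k$ copies of a new symbol $\bot$ on each side. Suppose that $v$ is a segment of some sentence and stands there between the strings $a$ and $b$ of length $k$. Then $v$ is a segment at every occurrence of $avb$ in every padded sentence.

The segments of a tree are the phrases of a bracketing. Each segment comes from only one node and one $i$, because a segment at a node is not contained in the string derived from a single child. Locality concerns only the shape of the tree. The nonterminals may depend on the whole sentence.

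**Definition** The *window encoding* $\hat w$ of $w$ replaces each symbol of $w$ by the factor of $\bot^k w\bot^k$ of length $2k+1$ centred on it. We write $\hat L=\{\hat w:w\in L\}$. Its alphabet consists of the windows with centre in $\Sigma$, and has at most $K=(|\Sigma|+1)^{2k+1}$ elements.

**Proposition 3.2** *If $L$ is generated by an unambiguous $k$-local grammar $G$, then $\rho(\hat L)\le 2K^2|G|+K$.*

(Proof) Bracket each encoded sentence by its segments. Consider the resulting phrases $\hat v$ with a given first window $\alpha$ and a given last window $\beta$. Let $\hat x,\hat y$ be arbitrary strings of windows, and let $x,v,y$ denote the strings of centres.

A nonempty string of windows is an encoding iff adjacent windows overlap correctly, the first begins with $\bot^k$, and the last ends with $\bot^k$. So whether $\hat x\hat v\hat y$ is an encoding depends only on $\hat x,\alpha,\beta,\hat y$.

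Suppose it is one. Then it encodes $xvy$, and $v$ has the same $k$ neighbours on each side as in the sentence from which it was taken. Count the triples consisting of a derivation tree of $xvy$, a node and a number $i\ge2$, whose segment is this occurrence of $v$. By unambiguity and locality, the count is 1 if $xvy\in L$ and 0 otherwise. Classifying the triples by $i$ and the production $\pi$ at the node, we can write the count as

$$\sum_{\pi,i}\mathrm{in}_{\pi,i}(v)\cdot\mathrm{out}_{\pi,i}(x,y).$$

Here the first factor counts the ways of deriving $v$ from the first $i$ symbols of the right side of $\pi$, and the second counts the ways of completing the tree. There are at most $|G|$ terms. Letting $\alpha,\beta$ vary, we find that the behaviours of all segments lie in a space $U_0$ of dimension at most $K^2|G|$.

Finally join each nonempty $\hat w$ with $\diamond$. Since $\langle\hat w\diamond\rangle(x,y)=\langle\hat w\rangle(x,\diamond y)$, the behaviour of $\hat w\diamond$ lies in a fixed linear image of $U_0$ when $|w|\ge2$. There are at most $K$ sentences of length 1. □

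**Definition** ([9]) Let no right side of $G$ contain two adjacent nonterminals. For terminals $a,b$, write

- $a\doteq b$ if some right side contains $ab$ or $aBb$;
- $a\lessdot b$ if some right side contains $aB$, and $B$ derives a form whose first terminal is $b$;
- $a\gtrdot b$ if some right side contains $Bb$, and $B$ derives a form whose last terminal is $a$.

Also put $\bot\lessdot a$ and $a\gtrdot\bot$. Then $G$ is an *operator precedence grammar* if at most one relation holds for each ordered pair.

We use Floyd's characterization of prime phrases [9] in the following form. To *prune* a tree at a node is to delete the descendants of that node.

> (F) Let $\gamma$ be the frontier of a pruned derivation tree of an operator precedence grammar, and let $a,c_1,\dots,c_j,b$ ($j\ge1$) be consecutive terminals of $\bot\gamma\bot$. The symbols strictly between $a$ and $b$ are exactly the children of one node iff $a\lessdot c_1\doteq\cdots\doteq c_j\gtrdot b$.

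The next proposition is the well-known local parsability of these grammars, extended to initial parts of right sides.

**Proposition 3.3** *Every unambiguous operator precedence grammar is 1-local.*

(Proof) First let $v$ be the whole string derived from an interior node $z$ of a tree $t$, standing between $a$ and $b$. Let $avb$ occur in the padded frontier of a tree $t'$. We show by induction on the height of $z$ that $v$ is derived there from a node with as many children as $z$.

Each nonterminal child of $z$ derives a string whose two neighbours lie within $avb$. By the induction hypothesis this string is derived from a node of $t'$. Prune $t'$ at these nodes. The terminals remaining between $a$ and $b$ are the terminal children $c_1,\dots,c_j$ of $z$. By (F) in $t$ we have $a\lessdot c_1\doteq\cdots\doteq c_j\gtrdot b$. Then (F) in $t'$ gives the required node.

Next let $v$ be derived from the first $i\ge2$ children of $z$, but not from all of them, and again let $a,b$ be its neighbours. By the first part we can prune $t'$ so that $v$ becomes a string $\sigma$ of $i$ symbols. Its terminals $c_1,\dots,c_j$ satisfy $j\ge1$ and $a\lessdot c_1\doteq\cdots\doteq c_j$. If $\sigma$ ends in a nonterminal, then $b$ is the next child of $z$, so $c_j\doteq b$.

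Continue to prune $t'$, each time at a node whose children are all leaves, until some $c_h$ is removed. By (F), of two consecutive terminals,

- the left one is removed alone only if their relation is $\gtrdot$;
- the right one is removed alone only if it is $\lessdot$;
- both are removed together only if it is $\doteq$.

Hence $a$ is still present at this step, and so is $b$ if $\sigma$ ends in a nonterminal. Thus $\sigma$ is intact. The step removes all of $c_1,\dots,c_j$ and does not remove $a$. So the children of the node begin with $\sigma$, and $v$ is a segment of $t'$. □

## 4. Phrase characterization matrix

The inference algorithm cannot tell which substrings are phrases. It therefore keeps candidates of all kinds, and it does not require their span to be closed under concatenation. For a nonregular language no such closure is possible in finite dimension.

**Definition** A *phrase characterization matrix* is a triple $(S,E,M)$ such that

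1) $S$ is a finite set of nonempty strings containing $\Delta$;
2) $E$ is a finite set of contexts containing $(\varepsilon,\varepsilon)$;
3) $M$ has the entry $f(e[s])$ for each $s\in S\cup SS$ and $e\in E$.

For any combination $p$, $\mathrm{row}(p)$ denotes the restriction of $\langle p\rangle$ to $E$. It can be computed from $M$ when $p$ is a combination of strings in $S\cup SS$.

**Definition** (construction of a parser) The matrix assigns to some nonempty strings $v$ a *value* $\mathrm{val}(v)$, which is a combination of strings in $S$.

a) For $a\in\Delta$, $\mathrm{val}(a)=a$.

b) For longer $v$, take the first split $v=v_1v_2$ such that both parts have values and

$$\mathrm{row}\big(\mathrm{val}(v_1)\,\mathrm{val}(v_2)\big)=\mathrm{row}(p)$$

for some combination $p$ of strings in $S$. Let $\mathrm{val}(v)$ be the solution $p$ found by Gaussian elimination, and call this the *recorded split* of $v$. If there is no such split, $v$ has no value.

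The *constructed parser* PARSER$(M)$ accepts $w$ iff some rotation of $w$ has a value $p$ with $f(p)=1$.

The parser asks no queries. It fills a chart indexed by the factors of the rotations of $w$, and solves $O((|w|+1)^3)$ linear systems of size polynomial in that of $M$. The recorded splits give a bracketing of an accepted rotation.

An equation used by the parser may hold on $E$ and fail elsewhere. This can cause a wrong answer directly. It can also give a phrase a wrong value, so that a larger phrase gets no value. The following test is designed for both effects.

**Definition** A *discrepancy* is a triple $(v_1,v_2,e)$, where $v_1,v_2$ have values and the context $e$ separates $v_1v_2$ from $\mathrm{val}(v_1)\mathrm{val}(v_2)$. The string $v_1v_2$ need not have a value. A context $e$ *refutes* the matrix if some combination $p$ of strings in $S\cup SS$ has $\mathrm{row}(p)=0$ and $f(e[p])=1$.

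**Lemma 4.1** *Let $(v_1,v_2,e)$ be a discrepancy, and let $v_1v_2$ and all strings in $S$ have length at most $m$. Using membership queries, we can find a refuting context of length at most $|e|+m^2$ in time polynomial in $m$, $|e|$ and the size of the matrix.*

(Proof) Put $p_i=\mathrm{val}(v_i)$ and $e=(x,y)$. We have

$$v_1v_2+p_1p_2=(v_1+p_1)\,v_2+p_1\,(v_2+p_2).$$

The behaviour of the left side is 1 on $e$. Hence either $(x,v_2y)$ separates $v_1$ from $p_1$, or, for some string $s$ occurring in $p_1$, $(xs,y)$ separates $v_2$ from $p_2$. By trying these possibilities we find $u\in\{v_1,v_2\}$ and a context $e'$ which separates $u$ from $\mathrm{val}(u)$, with $|e'|\le|e|+m$.

The string $u$ is not a single symbol, since a symbol is its own value. Let $u=u_1u_2$ be its recorded split and put $q=\mathrm{val}(u_1)\mathrm{val}(u_2)$. Then $\mathrm{row}(q+\mathrm{val}(u))=0$.

If $e'$ separates $q$ from $\mathrm{val}(u)$, it refutes the matrix. Otherwise $e'$ separates $u$ from $q$. Then $(u_1,u_2,e')$ is a discrepancy on a shorter string, and we repeat the step. There are fewer than $m$ steps. □

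**Lemma 4.2** *Suppose that* PARSER$(M)$ *misclassifies $w$. Suppose also that there is no discrepancy $(v_1,v_2,e)$ with $e\in E$ and $v_1v_2$ a factor of a rotation of $w$. Then $w\in L$, and every bracketing of every rotation of $w$ has a phrase whose behaviour is outside the span of $\{\langle s\rangle:s\in S\}$.*

(Proof) Let $v$ be a factor of a rotation of $w$. If $v$ has a value, then $\mathrm{row}(v)=\mathrm{row}(\mathrm{val}(v))$. This is trivial for a symbol, and otherwise follows by applying the hypothesis to the recorded split.

In particular, every rotation $z$ with a value satisfies $f(\mathrm{val}(z))=f(z)$, because $(\varepsilon,\varepsilon)\in E$. If any rotation had a value, the parser would therefore classify $w$ correctly. So none has a value, the parser rejects $w$, and $w\in L$.

Take any bracketing of a rotation. Its leaves have values and its root has none. So it has a phrase $v$ without a value whose two children $v_1,v_2$ have values. By the hypothesis,

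$$\mathrm{row}(v)=\mathrm{row}\big(\mathrm{val}(v_1)\mathrm{val}(v_2)\big).$$

Since $v$ has no value, this vector is not spanned by the rows of $S$. Hence $\langle v\rangle$ is not spanned by the behaviours of $S$. □

## 5. Inference algorithm

**Input:** The alphabet $\Sigma$, and oracles for membership and equivalence queries on $L$.

**Output:** A parser for $L$.

**Procedure:**

```
S := Δ;  E := {(ε, ε)};
do forever
   complete (S, E, M) by membership queries;
   ask an equivalence query for PARSER(M);
   if the answer is "yes" then output PARSER(M) and halt;
   let w be the counterexample;
   compute the values of the factors of the rotations of w;
   if there is a discrepancy (v1, v2, e) such that e is in E
         and v1 v2 is a factor of a rotation of w
      then find a refuting context by lemma 4.1 and add it to E;
      else add all nonempty factors of the rotations of w to S;
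end.
```

The algorithm is given no bound on the phrase rank. It can also be run in the setting of [15], with a stream of labelled examples in place of equivalence queries. It then stores the examples and takes any misclassified one as the counterexample.

## 6. Correctness and complexity

Let $n=\rho(L)$ be finite. At any moment of the run, let $m-1$ be the greatest length of a counterexample received so far, and put $N=|\Sigma|+1+nm^2$.

**Lemma 6.1** *The set $S$ is enlarged at most $n$ times. Hence $|S|\le N$.*

(Proof) Let $U$ be a space of dimension $n$ as in the definition of phrase rank, and let $V$ be the span of the behaviours of the strings in $S$. Suppose that $S$ is enlarged for the counterexample $w$. By lemma 4.2, $w$ is a sentence. So some rotation of $w$ has a bracketing whose phrases all have behaviours in $U$. By the same lemma, one of these behaviours is not in $V$. This phrase is among the strings added to $S$.

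Thus $\dim(U\cap V)$ increases, which can happen at most $n$ times. Each enlargement adds at most $m^2$ strings. □

The other strings added to $S$ may be useless. The algorithm never has to distinguish them from the phrase which made the progress.

**Lemma 6.2** *At most $N+N^2$ contexts are added to $E$, each of length at most $(N+N^2)m^2$.*

(Proof) Let $e_1,\dots,e_t$ be the added contexts, in order. Since $e_j$ refuted the matrix, there is a combination $p_j$ with $f(e_j[p_j])=1$ and $f(e_i[p_j])=0$ for all $i<j$. The matrix $(f(e_i[p_j]))$ is triangular with ones on the diagonal, so $p_1,\dots,p_t$ are linearly independent. As $S$ only grows, they are all combinations of strings in the current $S\cup SS$. Hence $t\le N+N^2$.

By lemma 4.1, each new context is longer than an earlier one by at most $m^2$. □

**Theorem 6.3** *Let $L$ have finite phrase rank $n$. The algorithm halts and outputs a parser accepting exactly $L$. It asks at most $n+N+N^2+1$ equivalence queries, whose conjectures are parsers of the form* PARSER$(M)$. *At every moment, the time it has used is polynomial in $n$, $m$ and $|\Sigma|$.*

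(Proof) Each counterexample enlarges $S$ or $E$. By lemma 6.1, $S$ is eventually fixed. The proof of lemma 6.2 then bounds the number of added contexts by $|S\cup SS|$. So the algorithm halts, and it does so only with a correct parser. The two lemmas give the bound on equivalence queries.

They also bound the dimensions of the matrix and the lengths of its labels by polynomials. The search for a discrepancy examines at most $m^3|E|$ triples, with at most one new membership query each. The remaining operations are parsing and the procedure of lemma 4.1, and both take polynomial time. □

**Corollary 6.4** *In each of the following cases, $L$ can be identified from membership and equivalence queries on strings, with polynomial-time parsers as conjectures. The time is polynomial in $|\Sigma|$, the length of the longest counterexample, and the size of the automaton or grammar.*

*a) $L$ is accepted by an unambiguous visibly pushdown automaton, for an unknown partition of $\Sigma$.*

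*b) $L$ is generated by an unambiguous operator precedence grammar, with unknown precedence relations.*

*c) $L$ is generated by an unambiguous $k$-local grammar, where $k$ is a fixed constant.*

(Proof) Case a) follows from proposition 3.1.

For c), run the algorithm on $\hat L$. Answer a membership query negatively if the string is not an encoding, and otherwise by decoding it. Present each conjecture composed with the window encoding. A counterexample $w$ gives a string $\hat w$ which the conjecture misclassifies with respect to $\hat L$. Hence the bounds of theorem 6.3 and proposition 3.2 apply until the answer is "yes".

Case b) follows from c) and proposition 3.3. □

Every visibly pushdown language has a deterministic automaton [1]. Every operator precedence language has an operator precedence grammar without repeated right sides [8], and such a grammar is unambiguous. So a) and b) cover all languages of the two classes, and unambiguity affects only the measure of size.

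## 7. An example

We show that treating behaviours as vectors can save an exponential factor over listing them.

Let $\Sigma=\{0,1,p_1,\dots,p_{4n}\}$, and call the $p_i$ pointers. Let $L_n$ consist of the strings

$$p_{i_1}y_1\,p_{i_2}y_2\,p_{i_3}y_3\,p_{i_4}y_4\qquad(y_1,\dots,y_4\in\{0,1\}^n)$$

such that the bits at positions $i_1,\dots,i_4$ of $y_1y_2y_3y_4$ have even sum. An unambiguous finite automaton with $O(n^5)$ states accepts $L_n$ by guessing the pointers at the start. So corollary 6.4 applies.

The relations available to the parser are easy to see here. In each context, $f$ is an affine function of the inserted bits. Hence for bit strings of equal length,

$$\langle y\oplus y'\oplus y''\rangle=\langle y\rangle+\langle y'\rangle+\langle y''\rangle .$$

**Proposition 7.1** *For any choice of rotations and bracketings of the sentences of $L_n$, the phrases have at least $2^{n-5}/(4n+5)^2$ distinct behaviours.*

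(Proof) Consider the $2^{4n-1}$ sentences whose pointers are all $p_1$ and whose first bit is 0. Their rotations have length $\ell=4n+5$. In each bracketing choose a phrase of length greater than $\ell/3$ and at most $2\ell/3$. It contains at least $n-4$ bits. It misses a pointer, since an arc containing all four has length at least $3n+4$.

A given phrase on a given arc of the circle occurs in at most $2^{3n+4}$ of these sentences. There are at most $\ell^2$ arcs. So some arc carries at least $2^{n-5}/\ell^2$ different phrases.

Two of them differ in some bit, say at position $j$. Complete the circle with $p_j$ in one missing pointer position, $p_1$ in the others, and 0 for all missing bits. This context separates the two phrases. □

## 8. Finding the parentheses

One might try to prove corollary 6.4 a) by finding the partition of the alphabet and then inferring an automaton for it. We show that this cannot be done in polynomial time unless P = NP.

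We use the following NP-complete problem [16]. An instance $\varphi$ is a nonempty family of three-element sets of variables, called clauses. A solution is an assignment which makes exactly one variable in each clause true.

**Definition** For an instance $\varphi$, take symbols $a_i,\bar a_i$ for each variable $i$, and two more symbols $r,d$. Let $W$ consist of the strings $a_i\bar a_i$ and, for each clause $\{i,j,l\}$ with $i<j<l$, the string $a_ia_ja_l$. For a string $u$, let $u^{(0)}=u$ and let $u^{(1)}$ be its reversal. For $x,y\in\{0,1\}^n$, put

$$T_u(x,y)=u^{(x_1)}\cdots u^{(x_n)}\,(rd)^{(y_n)}\cdots(rd)^{(y_1)},$$

$$L_\varphi=\{T_u(x,x):u\in W,\ x\in\{0,1\}^+\}.$$

For a partition of the alphabet, let $h(v)$ be the number of calls in $v$ minus the number of returns. The partition is *balanced* if $h(u)=-h(rd)>0$ for all $u\in W$.

**Lemma 8.1**

*a) If $\varphi$ has a solution, then $L_\varphi$ is accepted by a deterministic visibly pushdown automaton of polynomial size.*

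*b) A balanced partition gives a solution of $\varphi$.*

*c) Given a visibly pushdown automaton $H$ whose partition is not balanced, we can find in polynomial time a string of length $O(\log|H|)$ on which $H$ disagrees with $L_\varphi$.*

(Proof) a) Make $a_i$ a call if variable $i$ is true, and make $\bar a_i$ a call otherwise. Make $r$ a return and all other symbols internal. Each block $u^{(b)}$ has exactly one call.

The automaton identifies $u$ and $x_1$ from the first block, keeps them in its state, and pushes a marker at the call of that block. In each later block the first symbol determines the bit, which is pushed at the call. Each block $(rd)^{(b)}$ pops one symbol and checks it against $b$, with the marker standing for $x_1$. The automaton accepts after the block which pops the marker.

b) The common value of $h(u)$ is 1 or 2. If it were 2, every $a_i$ would be a call, and a clause string would have value 3. So it is 1. Then $h(a_i\bar a_i)=1$ gives $h(a_i)\in\{0,1\}$, and the clause strings show that these values form a solution.

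c) Let $H$ have $s$ states and $g$ stack symbols. Let $\ell$ be least with $2^\ell>s(g+1)^2$, and put $n=3\ell$. Choose $u\in W$ which violates the balance condition, and put $\alpha=h(u)$ and $\beta=-h(rd)$.

Suppose that $H$ accepts every $T_u(x,x)$ with $|x|=n$, and fix an accepting run for each. We show that $H$ accepts some $T_u(x,y)$ with $x\ne y$. This string is not in $L_\varphi$.

*Case $\alpha\le0$.* After the first $n$ blocks the stack has height at most 2. So two different strings $x,x'$ lead to the same configuration there, and $T_u(x,x')$ is accepted.

*Case $\alpha>0$ and $\beta<\alpha$.* Consider the part of the input after the first $\ell$ blocks. Since $\alpha\le3$, we have

$$\alpha(n-\ell)-\max(\beta,0)\,n\ \ge\ n-\alpha\ell\ \ge\ 0.$$

So every prefix of this part has $h\ge-2$, and the run on it depends on the stack only through its top two symbols, or the whole stack if it is shorter. Two strings $x,x'$ with different first $\ell$ bits give the same state and the same such symbols after $\ell$ blocks. Joining the beginning of one run to the rest of the other gives the required accepting run.

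*Case $0<\alpha<\beta$.* Here $\alpha=1$ and $\beta=2$, so $r$ and $d$ are both returns. After the first $n$ blocks the stack has height at most $n+2$. The next $2\ell$ blocks contain $4\ell$ returns, so the height before the last $\ell$ blocks is at most 2. Two strings $x,x'$ with different first $\ell$ bits give the same configuration at this point. Exchanging their last $\ell$ blocks gives the required accepting run.

Thus $H$ misclassifies one of the $2^{6\ell}$ strings $T_u(x,y)$, each of length at most $15\ell$. Their number is polynomial in $|H|$, and each can be tested in polynomial time. □

**Theorem 8.2** *Unless* P = NP*, no deterministic algorithm identifies the languages of deterministic visibly pushdown automata with unknown partition under the following conditions. It uses membership and equivalence queries. Its conjectures and its output are visibly pushdown automata, possibly nondeterministic and over any partition. Its time is at every moment polynomial in the size of the target and the length of the longest counterexample so far.*

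(Proof) Suppose that there is such an algorithm, with an increasing polynomial time bound $P$ in the sum of the two parameters. Given $\varphi$, let $B$ be the polynomial size bound of lemma 8.1 a). Simulate the algorithm on $L_\varphi$ for $P(2B)$ steps, answering membership queries directly.

If a conjecture or the output has a balanced partition, lemma 8.1 b) gives a solution. Any other conjecture is answered by lemma 8.1 c). Its size is at most $P(2B)$, so the counterexample has length $O(\log B)$, which is at most $B$ for large $B$.

If $\varphi$ has a solution, the algorithm must therefore produce a correct automaton within the simulated steps. By lemma 8.1 c), its partition is balanced. Hence we can decide in polynomial time whether $\varphi$ has a solution. □

## 9. Discussions

The inference of operator precedence grammars goes back to Crespi-Reghizzi [7], who treated a subclass and used bracketed examples. Sakakibara [15] extended Angluin's algorithm [2] to skeletons, in time polynomial in the size of a deterministic tree automaton. Replacing equality of rows by linear dependence is the idea behind the inference of multiplicity automata [5]. It was carried over to trees by Habrard and Oncina [10], and improved by Marušić and Worrell [12].

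These algorithms give bounds like those of corollary 6.4 when the structure is known. Trying every structure costs a factor $3^{|\Sigma|}$ for parentheses, and a factor exponential in $|\Sigma|^2$ for precedences. Jia and Tan [11] infer the parentheses of a visibly pushdown language from strings under additional assumptions, including a unique pairing of calls and returns. Theorem 8.2 shows that some assumption is needed to do this in polynomial time, unless P = NP.

The closest earlier work is Clark's algorithm [6] for congruential grammars, in which all strings derived from one nonterminal have the same contexts. We take two ideas from it. One is to add all substrings of a rejected sentence. The other is to descend a parse tree to find a new context. His conjectures are grammars, but his bound depends on the number of distinct behaviours of phrases. By proposition 7.1, this number can be exponential when the phrase rank is polynomial. The additions here are the partially defined linear product, the test of splits which the parser did not use, and the measure of progress $\dim(U\cap V)$.

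The behaviours form the syntactic algebra of Reutenauer [14]. Bounded neighbourhoods of substrings were used in inference by Yoshinaka [18], and reading a sentence from both ends by Takada [17]. Local parsability of operator precedence grammars is developed in [4]. The grammars of [13], with brackets around every right side, are the simplest instance of locality.

The results have three limits.

- Unambiguity cannot simply be dropped from the size bounds. Nondeterministic finite automata are visibly pushdown automata, and under the cryptographic assumptions of Angluin and Kharitonov [3] they cannot be predicted in polynomial time even with membership queries.
- The inferred parser accepts the correct language, but its bracketing need not be the one the designer intended. Strings alone do not determine that bracketing.
- In a general LR($k$) language, whether a substring is a phrase can depend on text arbitrarily far to its left. Quoted strings which contain parentheses are a simple example. Our bounds on phrase rank do not cover this situation, and we leave open whether all such languages can be inferred from strings in polynomial time.
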